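# Sharp error bounds and a stability threshold for inverse reinforcement learning in continuous spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming methods for inverse reinforcement learning return a cost for which the expert is nearly optimal. We determine how far such a cost, of unit norm and tolerance $\varepsilon$, can be in the supremum norm from the costs of norm at most $M$ for which the expert is exactly optimal. The state space is a $p$-dimensional cube or ball, the initial distribution dominates a multiple of the uniform one, the expert is a deterministic Lipschitz feedback, and $M$ exceeds a constant. For Lipschitz costs, discount factor $\gamma$ and $L$-Lipschitz transition laws, the worst-case distance has order $\varepsilon^{1/(p+1)}$ if $\gamma L<1$. If $\gamma L>1$, it has order $\varepsilon^{h/(p+h)}+M^{-h/(1-h)}$, where $h=\log(1/\gamma)/\log L$. Whenever $\gamma L\ge1$, the distance can tend to zero arbitrarily slowly on a single model. For $C^s$ data and an expert with interior actions, the threshold moves to $\gamma L^s=1$, with $L$ now the closed-loop Lipschitz constant. We find the sharp rate below this threshold and the sharp limiting error above it. We also find the sharp exponents for polynomial costs under linear dynamics and interior affine experts. Finally, above the threshold, no estimator with a finite simulation budget improves the order of the limiting error, even if it knows the expert.

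## 1 Introduction

Inverse reinforcement learning (IRL) seeks a cost function under which an observed policy is optimal [2]. When the aim is to model the preferences of an agent, the cost is the final product, and its accuracy should be measured in the space of costs. Since many costs explain the same behavior, the natural measure is the distance to the set $\mathcal C$ of all exact explanations, the inverse feasibility set.

Kamoutsi, Schmitt-Förster, Sutter, Cevher and Lygeros [1] developed a linear programming (LP) approach to IRL with continuous states and actions. Their guarantees place the recovered cost in a relaxed set $\mathcal C^\varepsilon$, where the optimality conditions hold up to $\varepsilon$. Their link to exact solutions in the space of costs is qualitative: accumulation points as $\varepsilon\to0$ belong to $\mathcal C$ [1, Proposition 3.2]. This leaves open how small $\varepsilon$ must be, and whether the constants in their assumptions determine any sufficient tolerance.

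**Contributions.** We show how far this statement can be improved. Throughout, the state space is a cube or ball in $\mathbb R^p$, the initial distribution dominates a multiple of the uniform one, and the expert is deterministic and Lipschitz. The exact solution may have a norm $M$ times larger than the approximate one, where $M$ exceeds a constant. Put $h=\log(1/\gamma)/\log L$, and let $\kappa=p$ for the cube and $\kappa=(p+1)/2$ for the ball. The following worst-case distances are sharp up to constant factors.

| Costs | Regime | Distance to $\mathcal C$ |
|---|---|---|
| Lipschitz | $\gamma L<1$ | $\varepsilon^{1/(p+1)}$ |
| Lipschitz | $\gamma L>1$ | $\varepsilon^{h/(p+h)}+M^{-h/(1-h)}$ |
| $C^s$, $s\ge2$ | $\gamma L^s<1$ | $\varepsilon^{1/(\kappa+1)}+M^{-2/(s-2)}\varepsilon^{s/((s-2)(\kappa+2))}$ (first term only if $s=2$) |
| $C^s$, $s\ge2$ | $\gamma L^s>1$, $\varepsilon\to0$ | $M^{-h/(s-h)}$ |
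| Degree $2$; $3$; $\ge4$ | linear dynamics, affine expert | $\varepsilon^{1/2}$; $\varepsilon^{1/(\kappa+1)}$; $\varepsilon^{1/(\kappa+2)}$ |

In the last three rows, the expert's actions stay away from the boundary of the action space. In the $C^s$ rows, the dynamics and the expert are $C^s$, and $L$ refers to the closed loop. In the last row, the exact solution must obey the same degree bound.

For $\gamma L\ge1$, the convergence in [1, Proposition 3.2] can be arbitrarily slow on one fixed model (Corollary 3.1). Above the threshold, the term that does not vanish with $\varepsilon$ is a lower bound for every sample-based estimator of the feasibility set (Theorem 5.1). We do not settle the boundary case $\gamma L^s=1$ for $s\ge2$.

**Related literature.** The relaxed feasibility sets, their qualitative convergence and the integral normalization go back to Pauwels, Henrion and Lasserre [3], who treat deterministic polynomial systems. Wang, Ringh and Zhang [4] study consistency of a related estimator. In finite models the feasibility set is a polyhedron, so Hoffman's theorem [11] gives a linear error bound with a model-dependent constant. Finite models with suboptimal demonstrators are studied in [8]. Dexter, Bello and Honorio [9] recover an exact solution for continuous states under a margin condition and finitely many actions. Parameter estimation rates for regularized IRL appear in [10]. We know of no earlier sharp error bound for the unregularized problem with continuous states and actions.

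Metelli et al. [5, 6] prove that the tabular feasibility set is stable under perturbations of the dynamics. They also show that this can fail for restricted classes, such as state-only rewards [6]. In our examples the only restriction is a norm bound, and the failure persists when that bound is relaxed by any finite factor. The lower bound of Lazzati, Mutti and Metelli [7] for large state spaces comes from not knowing the expert's policy, which our estimator is given.

Several ingredients are known. Value functions are Lipschitz when $\gamma L<1$ [13] and Hölder in general [14]. Proposition 4.3 uses the rigidity of smooth solutions of Weierstrass-type functional equations, familiar from [15]. The first inequality of Lemma 4.1 is of Landau–Glaeser type [16], and the combination of dilations in Proposition 4.2 follows Hestenes [17]. Square-root error bounds are classical for linear matrix inequalities [12].

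**Basic definitions and notations.** We write $|\cdot|$ for the Euclidean norm and give state-action pairs the metric $|x-y|+|a-b|$. The Lipschitz seminorm is $|\cdot|_{\rm L}$, and $\|u\|_{\rm L}=\|u\|_\infty+|u|_{\rm L}$. We set $\|u\|_{C^k}=\max_{j\le k}\|D^ju\|_\infty$, using operator norms. The norm $\|\cdot\|_{(s)}$ is $\|\cdot\|_{\rm L}$ for $s=1$ and $\|\cdot\|_{C^s}$ for integers $s\ge2$. The largest change of $u$ between points at distance at most $w$ is $\operatorname{osc}_w(u)$.

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the dimensions, $\gamma$, $L$, $s$, the polynomial degree and the bound $R$ introduced below. We take $0<\varepsilon\le\varepsilon_0$ and $M\ge M_0$, with thresholds depending on the same quantities. For lower bounds, $R$ is at least a constant depending on $s$ and $L$.

## 2 Markov decision processes and inverse feasibility

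**Control model.** Let $\mathcal X$ be $[-1,1]^p$ or the closed unit ball of $\mathbb R^p$, with uniform distribution $\lambda$. Let $\mathcal A=[-1,1]^q$, where $p,q\ge1$, and fix $\gamma\in(0,1)$. A *model* consists of a transition law $\mathsf P$, an initial distribution $\nu_0$ and an expert $\pi_{\rm E}$.

**Assumption 2.1 (Lipschitz model).**

- (A1) $|\mathsf Pu|_{\rm L}\le L_{\mathsf P}|u|_{\rm L}$ for every Lipschitz $u:\mathcal X\to\mathbb R$.
- (A2) $\nu_0\ge\lambda/R$.
- (A3) $\pi_{\rm E}:\mathcal X\to\mathcal A$ is deterministic and stationary, with $|\pi_{\rm E}|_{\rm L}\le R$.

Condition (A1) is the one used in [1]. All our lower bounds have $\nu_0=\lambda$ and $\pi_{\rm E}\equiv0$.

For a Lipschitz cost $c$, let $V_c^\star$ and $V_c^{\rm E}$ be the optimal value function and that of the expert. Both are uniform limits of continuous iterates and satisfy their Bellman equations [18]. Write $T_\gamma^*u=u-\gamma\mathsf Pu$, and let $\mu^\pi$ be the discounted occupancy measure of a policy $\pi$, which has mass $1/(1-\gamma)$. Telescoping gives, for bounded measurable $u$,

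$$\langle\mu^\pi,c-T_\gamma^*u\rangle=V_c^\pi(\nu_0)-\langle\nu_0,u\rangle.\tag{2.1}$$

**Inverse feasibility.** Put $\operatorname{gap}(c)=\langle\nu_0,V_c^{\rm E}-V_c^\star\rangle$.

**Definition 2.1 ([1]).** The set $\mathcal C$ consists of the Lipschitz costs with zero gap. A Lipschitz cost belongs to $\mathcal C^\varepsilon$ if there is a Lipschitz *certificate* $u$ with

$$\langle\mu^{\pi_{\rm E}},c-T_\gamma^*u\rangle\le\varepsilon,\qquad c-T_\gamma^*u\ge-\varepsilon\quad\text{on }\mathcal X\times\mathcal A.\tag{2.2}$$

We use the expert's advantage function and the best one-step gain,

$$f_c=c-T_\gamma^*V_c^{\rm E},\qquad m_c(x)=\max_{a\in\mathcal A}\big(-f_c(x,a)\big).$$

Since $f_c$ vanishes on the graph of $\pi_{\rm E}$, we have $m_c\ge0$. Both $V_c^{\rm E}$ and $f_c$ are linear in $c$, and

$$\|V_c^{\rm E}\|_\infty\le\frac{\|c\|_\infty}{1-\gamma},\qquad\|f_c\|_\infty\le\frac{2\|c\|_\infty}{1-\gamma}.\tag{2.3}$$

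The first two parts of the next lemma are a version of [1, Proposition 3.1] that does not need $V_c^\star$ to be Lipschitz.

**Lemma 2.1.** *Under Assumption 2.1, every Lipschitz cost satisfies the following.*

1. *If $c\in\mathcal C^\varepsilon$, then $\operatorname{gap}(c)\le2\varepsilon/(1-\gamma)$. This includes $\varepsilon=0$.*
2. *If $\operatorname{gap}(c)\le\varepsilon$ and $\varepsilon>0$, then $c\in\mathcal C^\varepsilon$.*
3. *$\langle\nu_0,m_c\rangle\le\operatorname{gap}(c)$, and $c\in\mathcal C$ if and only if $f_c\ge0$.*

*Proof.* For 1, combine (2.2) with (2.1) for the expert and for an optimal policy. For 2, any Lipschitz $u$ with $V_c^\star\le u\le V_c^\star+\varepsilon$ is a certificate, and such a $u$ exists by continuity.

For 3, the inequality $V_c^\star\le c+\gamma\mathsf PV_c^{\rm E}$ gives $m_c\le V_c^{\rm E}-V_c^\star$. If the gap is zero, then $m_c\equiv0$ by continuity and (A2). The converse is (2.1) with $u=V_c^{\rm E}$. ∎

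**The error modulus.** Our object of study is

$$\omega_s(\varepsilon,M)=\sup_{c\in\mathcal C^\varepsilon,\ \|c\|_{(s)}\le1}\ \ \inf_{c'\in\mathcal C,\ \|c'\|_{(s)}\le M}\|c-c'\|_\infty.$$

Its supremum over a specified class of models is denoted by $\Omega_s(\varepsilon,M)$. Since $\mathcal C$ is a cone, an example with $\|c\|_{(s)}\lesssim1$ and $\operatorname{gap}(c)\lesssim\varepsilon$ can be divided by a constant to fit this definition. We do so without further comment.

**Remark 2.1 (Restricting the expert).** Some condition on the expert is necessary. Suppose that the next state is always $0$, and that the expert plays a uniform action with probability $\varepsilon$ and the action $0$ otherwise. The cost $a_1^2$ has gap $O(\varepsilon)$, whereas every inverse feasible cost is independent of the action.

## 3 Lipschitz costs and characterization of the error

For $L>1$, define $h$ by $\gamma=L^{-h}$.

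**Theorem 3.1 (Sharp error bound).** *Over the models satisfying Assumption 2.1 with $L_{\mathsf P}=L$, the following hold.*

1. *If $\gamma L<1$, then $\Omega_1(\varepsilon,M)\asymp\varepsilon^{1/(p+1)}$.*
2. *If $\gamma L=1$, then with $\rho_\varepsilon=(\varepsilon\log^p(1/\varepsilon))^{1/(p+1)}$,*
$$\rho_\varepsilon+\gamma^{8M}\lesssim\Omega_1(\varepsilon,M)\lesssim\rho_\varepsilon+\gamma^{M/4}.$$
3. *If $\gamma L>1$, then $\Omega_1(\varepsilon,M)\asymp\varepsilon^{h/(p+h)}+M^{-h/(1-h)}$.*

To prepare for the proof, set

$$\Lambda_n=\sum_{t=0}^n(\gamma L)^t,\qquad\varpi(r)=\sum_{t\ge0}\gamma^t\min\{1,L^tr\}.$$

Let $0<r\le1$. If $L\le1$, then $\varpi(r)=r/(1-\gamma L)$. Otherwise $\varpi(r)=\Lambda_nr+\gamma^{n+1}/(1-\gamma)$, where $n$ is the largest integer with $L^nr\le1$. In both cases,

$$\inf_n(\gamma^n+\Lambda_nr)\lesssim\varpi(r).\tag{3.1}$$

For small $r$, the function $\varpi(r)$ has order $r$, $r\log(1/r)$ and $r^h$ in the three regimes. Define $r_\varepsilon$ by $r_\varepsilon^p\,\varpi(r_\varepsilon)=\varepsilon$. In each regime, $\varpi(r_\varepsilon)$ has the order of the $\varepsilon$-dependent term in the theorem.

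*Proof of the upper bounds.* Let $c\in\mathcal C^\varepsilon$ with $\|c\|_{\rm L}\le1$. Run value iteration, with $V_0=0$ and $V_{n+1}=\min_a(c+\gamma\mathsf PV_n)$. By induction, $|V_{n+1}|_{\rm L}\le\Lambda_n$. The functions $g_n=c-T_\gamma^*V_n$ and $g=c-T_\gamma^*V_c^\star\ge0$ therefore satisfy

$$|g_n|_{\rm L}\le2\Lambda_n,\qquad\|g_n\|_\infty\le\frac2{1-\gamma},\qquad\|g_n-g\|_\infty\le\zeta_n:=\frac{2\gamma^n}{1-\gamma}.$$

By (3.1), $\operatorname{osc}_r(g)\lesssim\varpi(r)$.

Let $\eta$ be the maximum of $g$ on the graph of $\pi_{\rm E}$. By (A2) and (A3), a ball of radius $r\le1$ around a maximizer has $\mu^{\pi_{\rm E}}$-measure $\gtrsim r^p$. Moreover, $\langle\mu^{\pi_{\rm E}},g\rangle=\operatorname{gap}(c)\lesssim\varepsilon$. Averaging over the ball gives

$$\eta\lesssim\varpi(r)+\varepsilon r^{-p},$$

and hence $\eta\lesssim\varpi(r_\varepsilon)$. Now put

$$c'=c-\min\{g_n,\eta+\zeta_n\}.$$

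The function $c'-T_\gamma^*V_n=(g_n-\eta-\zeta_n)_+$ is nonnegative and vanishes on the graph. Thus $c'\in\mathcal C$, and

$$\|c-c'\|_\infty\le\eta+\zeta_n,\qquad\|c'\|_{\rm L}\le1+\frac2{1-\gamma}+2\Lambda_n.$$

If $\gamma L<1$, the last bound is at most $M_0$ for all $n$, and we choose $n$ with $\zeta_n\le\varepsilon$. Otherwise we take the largest $n$ for which it is at most $M$. If $\gamma L=1$, then $n\ge M/4$. If $\gamma L>1$, then $L^{(1-h)n}\asymp M$, so $\zeta_n\asymp M^{-h/(1-h)}$. ∎

*Proof of the lower bounds in $\varepsilon$.* Put $\bar x=\frac34e_1$ and $r=r_\varepsilon\le1/4$.

If $\gamma L<1$, let the next state always be $0$, and take $c=|a_1|(|x-\bar x|-r)$. Then $f_c=c$, the gap is at most $r^{p+1}\lesssim\varepsilon$, and $f_c(\bar x,e_1)=-r$. By Lemma 2.1 and (2.3), the distance from $c$ to $\mathcal C$ is at least $(1-\gamma)r/2$.

If $\gamma L\ge1$, let $\Pi$ be the projection onto the ball $\{|x|\le1/4\}$, and take

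$$\mathsf P(\cdot\mid x,a)=(1-|a_1|)\,\delta_{\Pi(Lx)}+|a_1|\,\delta_{\Pi(L(x-\bar x))},$$

$$c(x,a)=\min\{1,4|x|\}+\gamma|a_1|\big(\varpi(1)-\varpi(r)\big).$$

The kernel is $L$-Lipschitz in $x$ and $\frac12$-Lipschitz in $a$, so (A1) holds. We have $V_c^{\rm E}(x)=\varpi(4|x|)$, and therefore

$$f_c(x,a)=\gamma|a_1|\big[\varpi(1)-\varpi(4L|x|)+\varpi(4L|x-\bar x|)-\varpi(r)\big].$$

The function $\varpi$ is nondecreasing and constant on $[1,\infty)$. Hence $f_c\ge-\varpi(r)$ everywhere, and $f_c\ge0$ when $|x-\bar x|\ge r/4$. The remaining ball can be visited only at time zero, so (2.1) gives $\operatorname{gap}(c)\le r^p\varpi(r)=\varepsilon$. Since $f_c(\bar x,e_1)=-\gamma\varpi(r)$, the distance to $\mathcal C$ is $\gtrsim\varpi(r)$, as before. ∎

The lower bounds in $M$ use an actuator with a very small range. It has little effect on the value of any policy, yet exact optimality forces a bound on the slope of the value function. The case $j=1$ of the next result completes the proof of Theorem 3.1.

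**Proposition 3.1 (Saturating actuator).** *Let $\gamma L\ge1$, and let $\varepsilon_1,\varepsilon_2,\ldots$ be positive. There are a model satisfying Assumption 2.1 with $L_{\mathsf P}=L$ and costs $c_j\in\mathcal C^{\varepsilon_j}$ with $\|c_j\|_{\rm L}\le1$ such that, for all $M\ge M_0$ and all $c'\in\mathcal C$ with $\|c'\|_{\rm L}\le M$,*

$$\|c_j-c'\|_\infty\gtrsim2^{-j}\begin{cases}\gamma^{8M},&\gamma L=1,\\M^{-h/(1-h)},&\gamma L>1.\end{cases}$$

*Proof.* Write $y=x_1$ and $I_j=[2^{-j},2^{1-j}]$ for $j\ge1$. Define a nondecreasing $L$-Lipschitz map by

$$\Psi(y)=2^{-j}+\min\{L(y-2^{-j}),2^{-j}\}\quad(y\in I_j),\qquad\Psi(y)=0\quad(y\le0).$$

Choose a decreasing sequence with $0<\sigma_j\le(1-1/L)2^{-j}$ and

$$\sum_{t\ge0}\gamma^t\min\{1,tL^t\sigma_j\}\le\varepsilon_j.\tag{3.2}$$

Let $\sigma$ interpolate the values $\sigma(2^{1-j})=\sigma_j$ linearly and vanish for $y\le0$. Its slopes lie in $[0,1]$. The next state is

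$$\Psi\big(y-\min\{|a_1|,\sigma(y)\}\big)\,e_1.$$

The argument of $\Psi$ is the maximum of two $1$-Lipschitz functions, so (A1) holds.

Each $I_j$ is invariant under all actions. Indeed, for $y\in I_j$ the argument lies in $[2^{-j}-\sigma_{j+1},y]$, and $\Psi$ equals $2^{-j}$ on $[2^{-j}-\sigma_{j+1},2^{-j}]$. Take

$$c_j=\tfrac12\min\{(y-2^{-j})_+,2^{-j}\}.$$

This cost is constant along trajectories that start outside $I_j$. Inside $I_j$, any trajectory is within $tL^t\sigma_j$ of the expert's at time $t$. Thus (3.2) gives $\operatorname{gap}(c_j)\le\varepsilon_j$.

Let $c'$ be as in the statement. Put $W(y)=V_{c'}^{\rm E}(ye_1)$ and $U=\gamma W\circ\Psi$. The inequality $f_{c'}\ge0$ gives

$$U(y)-U(y-a)\le Ma\qquad(0\le a\le\sigma(y)).$$

Since $\sigma\ge\sigma_{j+1}>0$ on $I_j$, these inequalities can be chained. Together with $W(y)=c'(ye_1,0)+U(y)$, they yield

$$W(y)-W(2^{-j})\le2M(y-2^{-j})\qquad(y\in I_j).$$

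At $y=2^{-j}(1+r)$, the corresponding increment of $V_{c_j}^{\rm E}$ is $2^{-j-1}\varpi(r)$. By (2.3),

$$\frac{2\|c_j-c'\|_\infty}{1-\gamma}\ge2^{-j-1}\big(\varpi(r)-4Mr\big)\qquad(0<r\le1).$$

Take $r=L^{-n}$, with $n$ the least integer such that $\Lambda_n\ge8M$. Then $\varpi(r)\ge8Mr$, so $\|c_j-c'\|_\infty\ge(1-\gamma)2^{-j}ML^{-n}$. If $\gamma L=1$, then $n\le8M$. If $\gamma L>1$, then $L^{(1-h)n}\lesssim M$. Both claims follow. ∎

On a fixed model, $\omega_1(\varepsilon,M)\to0$ by the Arzelà–Ascoli theorem and continuity of the gap. At or above the threshold, no rate can be added to this statement.

**Corollary 3.1 (Arbitrarily slow convergence).** *Let $\gamma L\ge1$, and let $\varphi$ be nondecreasing with $\varphi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There is one model satisfying Assumption 2.1 with $L_{\mathsf P}=L$ such that, for every finite $M$, we have $\omega_1(\varepsilon,M)\ge\varphi(\varepsilon)$ for all sufficiently small $\varepsilon$.*

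*Proof.* Apply Proposition 3.1 with $\varepsilon_j\downarrow0$ chosen so that $\varphi(\varepsilon_j)\le4^{-j}$. For $\varepsilon_j\le\varepsilon\le\varepsilon_{j-1}$, we obtain $\omega_1(\varepsilon,M)\ge\theta_M2^{-j}$ with $\theta_M>0$. For large $j$, this exceeds $4^{1-j}\ge\varphi(\varepsilon)$. ∎

**Remark 3.1 (Regularity of certificates).** It is stated in [1] that (A1) makes $V_c^\star$ Lipschitz. This needs a further condition, such as $\gamma L<1$. The function $\varpi(4|x|)$ is the optimal value of an uncontrolled system, and it is not Lipschitz when $\gamma L\ge1$.

The programs of [1] also bound the norm of the certificate, and this restores a rate. Suppose that $\|c\|_{\rm L}\le1$ and (2.2) holds with $\|u\|_{\rm L}\le K$, where $K\ge1$. Average $c-T_\gamma^*u+\varepsilon$ over a ball of radius $(\varepsilon/K)^{1/(p+1)}$ and truncate as above. This gives $c'\in\mathcal C$ with $\|c'\|_{\rm L}\lesssim K$ and $\|c-c'\|_\infty\lesssim(K^p\varepsilon)^{1/(p+1)}$, for every value of $\gamma L$. A guarantee stated only as membership in $\mathcal C^\varepsilon$ loses this information.

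## 4 Towards smooth and polynomial cost functions

Truncation creates kinks, so it cannot produce a smooth exact solution. A smooth correction must remove three defects:

(a) negative values of the advantage;

(b) a nonzero action gradient at the expert's action;

(c) negative curvature near that action.

In this section, $s\ge2$, Assumption 2.1 holds for some $L_{\mathsf P}$, and we add the following.

**Assumption 4.1 (Smooth interior expert).** $\|\pi_{\rm E}\|_{C^s}\le R$ and $\pi_{\rm E}(\mathcal X)\subset[-\frac12,\frac12]^q$.

### 4.1 Restoring the optimality conditions

Write $v=a-\pi_{\rm E}(x)$, and set

$$F_c(x,v)=f_c(x,\pi_{\rm E}(x)+v),\qquad b_c(x)=\nabla_vF_c(x,0),\qquad H_c(x,v)=\frac{F_c(x,v)-b_c(x)\cdot v}{|v|^2}.$$

We use $F_c$ for $|v|\le1/2$ and $H_c$ for $0<|v|\le1/4$. The three defects are measured by

$$\eta_0(c)=\max m_c,\qquad\eta_1(c)=\max|b_c|,\qquad\eta_2(c)=\sup(-H_c)_+.$$

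**Lemma 4.1.** *Let $0<w\le1/4$ and $0<\theta\le1/16$. Whenever the derivative on the right is continuous,*

$$|b_c(x)|\le m_c(x)/w+\operatorname{osc}_w(D_af_c),\tag{4.1}$$

$$-H_c(x,v)\le m_c(x)/w^2+\operatorname{osc}_w(D_a^2f_c),\tag{4.2}$$

$$-H_c(x,v)\le m_c(x)/\theta+\theta\,\|D_a^4f_c\|_\infty.\tag{4.3}$$

*Proof.* For a unit vector $e$, the function $\phi(t)=F_c(x,te)$ satisfies $\phi(0)=0$ and $\phi\ge-m$, where $m=m_c(x)$. Taking $e$ opposite to $b_c(x)$ and evaluating at $t=w$ gives (4.1).

Now let $v=te$ with $0<t\le1/4$. In terms of divided differences, $H_c(x,v)=\phi[0,0,t]$. Moreover,

$$\phi[-w,0,t+w]=\frac{\phi(-w)}{w(t+2w)}+\frac{\phi(t+w)}{(t+w)(t+2w)}\ge-\frac m{w(t+w)}.\tag{4.4}$$

By the Hermite–Genocchi formula [19], a divided difference of order $k$ is $1/k!$ times the average of $\phi^{(k)}$ over uniformly distributed convex combinations of its nodes. Corresponding nodes of $\phi[0,0,t]$ and $\phi[-w,0,t+w]$ differ by at most $w$, which proves (4.2).

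For this choice of nodes the third-order terms cancel:

$$\begin{aligned}\phi[-w,0,t+w]-\phi[0,0,t]&=w\big(\phi[0,0,t,t+w]-\phi[-w,0,0,t+w]\big)\\&=w(t+w)\,\phi[-w,0,0,t,t+w].\end{aligned}$$

Choose $w\le1/4$ with $w(t+w)=\theta$ and use (4.4) to obtain (4.3). ∎

**Proposition 4.1 (Size of the defects).** *If $c\in\mathcal C^\varepsilon$ and $\|f_c\|_{C^s}\lesssim1$, then*

$$\eta_0\lesssim\varepsilon^{1/(\kappa+1)},\qquad\|b_c\|_{L^2(\lambda)}\lesssim\varepsilon^{1/2},\qquad\eta_1\lesssim\varepsilon^{(s-1)/(2s-2+p)}.$$

*If $s=3$, then $\eta_2\lesssim\eta_0^{1/3}$. If $s\ge4$, then $\eta_2\lesssim\min\{\eta_0^{1/2},\varepsilon^{1/(\kappa+2)}\}$.*

*Proof.* Lemma 2.1 and (A2) give $\int m_c\,d\lambda\lesssim\varepsilon$. Choose an action $a$ at which $-f_c$ attains $\eta_0$. Lemma A.2, applied to $-f_c(\cdot,a)\le m_c$, gives $\eta_0^{\kappa+1}\lesssim\varepsilon$. In particular, $m_c$ is small enough for the choices of $w$ and $\theta$ below. A choice equal to zero is understood as a limit.

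Taking $w=\sqrt{m_c(x)}$ in (4.1) gives $|b_c|^2\lesssim m_c$, and hence the $L^2$ bound. Lemma A.1 then gives $\eta_1\lesssim\rho^{-p/2}\varepsilon^{1/2}+\rho^{s-1}$ for $\rho\le1$. Take $\rho=\varepsilon^{1/(2s-2+p)}$.

For $s=3$, use (4.2) with $w=\eta_0^{1/3}$. For $s\ge4$, use (4.3) with $\theta=\sqrt{m_c(x)}$ to get $(-H_c)_+^2\lesssim m_c$. This proves the first bound on $\eta_2$. With $e=v/|v|$, we have

$$H_c(x,v)=\int_0^1(1-t)\,D_v^2F_c(x,tv)[e,e]\,dt,$$

so $H_c(\cdot,v)$ is bounded in $C^2$ uniformly in $v$. If $\tau=\max_x(-H_c(x,v))>0$, Lemma A.2 shows that $m_c\gtrsim\tau^2$ on a set of measure $\gtrsim\tau^\kappa$. Thus $\tau^{\kappa+2}\lesssim\varepsilon$. ∎

**Proposition 4.2 (Smooth correction).** *Let $c\in C^s$ and $0<r\le1/4$. Suppose that $\|f_c\|_{C^s}\le K$ and $\eta_k(c)\le Kr^{s-k}$ for $k=0,1,2$. Then there is $c'\in\mathcal C$ with*

$$\|c'-c\|_\infty\lesssim Kr^s,\qquad\|c'-c\|_{C^s}\lesssim K.$$

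*Proof.* The linear term $b_c(x)\cdot v$ need not be $C^s$, so we first replace it. By invertibility of Vandermonde matrices, there are $\alpha_1,\ldots,\alpha_{s-1}$ such that $\sum_j\alpha_jj^{-k}$ equals $1$ for $k=1$ and $0$ for $2\le k<s$. Put

$$E(x,v)=\sum_{j=1}^{s-1}\alpha_jF_c(x,v/j).$$

Then $\|E\|_{C^s}\lesssim K$, and Taylor's formula gives $|E-b_c\cdot v|\lesssim K|v|^s$. On $\{|v|\le2r\}$ we thus have $|E|\lesssim Kr^s$. By Lemma A.1, $|D^jE|\lesssim Kr^{s-j}$ there for all $j\le s$.

Fix a smooth $\chi:\mathbb R^q\to[0,1]$ that equals $1$ for $|v|\le1$ and $0$ for $|v|\ge2$. The function $\psi=\chi|v|^2+1-\chi$ satisfies $\psi(0)=0$ and $\psi\ge\min\{|v|^2,1\}$. Define

$$\Delta=-\chi(v/r)E+C_1Kr^s\psi(v/r),\qquad c'=c+\Delta.$$

The product and chain rules give both norm bounds. Since $\Delta$ vanishes at $v=0$, the expert's value is unchanged, and $f_{c'}=f_c+\Delta$.

For $|v|\le r$,

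$$F_c-E\ge-\eta_2|v|^2-CK|v|^s\ge-C'Kr^{s-2}|v|^2.$$

For $|v|\ge r$,

$$f_c-\chi(v/r)E\ge-\eta_0-CKr^s\ge-C'Kr^s.$$

Taking $C_1\ge C'$ gives $f_{c'}\ge0$, so $c'\in\mathcal C$. ∎

### 4.2 The case of smooth dynamics

**Assumption 4.2 (Smooth dynamics).** The state evolves by $x_{t+1}=G(x_t,a_t,\xi_t)$ with i.i.d. noise. For every $\xi$, we have $\|G(\cdot,\cdot,\xi)\|_{C^s}\le R$, and $x\mapsto G(x,\pi_{\rm E}(x),\xi)$ is $L$-Lipschitz.

In this subsection, $\Omega_s$ is the supremum over models satisfying Assumptions 2.1, 4.1 and 4.2.

Write $c_{\rm E}(x)=c(x,\pi_{\rm E}(x))$ and $\mathsf P_{\rm E}u(x)=\mathsf Pu(x,\pi_{\rm E}(x))$. The expert's Bellman equation gives

$$f_c=c-c_{\rm E}+\sum_{t\ge0}\gamma^{t+1}(\mathsf P-\mathsf P_{\rm E})\mathsf P_{\rm E}^tc_{\rm E}.\tag{4.5}$$

For $k\le s$, the chain rule yields

$$\|D^k\mathsf P_{\rm E}u\|_\infty\le L^k\|D^ku\|_\infty+C\sum_{1\le j<k}\|D^ju\|_\infty.$$

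If $L>1$, induction on $k$ and summation of a geometric series give

$$\|\mathsf P_{\rm E}^tu\|_{C^k}\lesssim L^{kt}\|u\|_{C^k}.\tag{4.6}$$

Hence, for $\|c\|_{C^s}\le1$, term $t$ of (4.5) has $C^k$ norm $\lesssim(\gamma L^k)^t$.

**Theorem 4.1 (Below the threshold).** *Let $s\ge2$ and $\gamma L^s<1$. Under Assumptions 2.1, 4.1 and 4.2,*

$$\Omega_s(\varepsilon,M)\asymp\varepsilon^{1/(\kappa+1)}+M^{-2/(s-2)}\,\varepsilon^{s/((s-2)(\kappa+2))},$$

*where the second term is omitted for $s=2$.*

*Proof.* For the upper bound we may increase $L$ so that $L>1$ while $\gamma L^s<1$. Then (4.5) gives $\|f_c\|_{C^s}\lesssim1$.

Apply Proposition 4.2 with $K=M/C$ and the smallest admissible $r$. For $s=2$ the condition on $\eta_2$ holds automatically. Proposition 4.1 ensures $r\le1/4$, and if $r=0$ then $c\in\mathcal C$ already. The corrected cost has norm at most $M$, and its distance from $c$ is at most a constant times

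$$Kr^s=\max\big\{\eta_0,\ K^{-1/(s-1)}\eta_1^{s/(s-1)},\ K^{-2/(s-2)}\eta_2^{s/(s-2)}\big\},$$

with the last entry absent for $s=2$. The middle entry is $\lesssim\varepsilon^{1/(\kappa+1)}$, because

$$\frac s{2s-2+p}\ge\frac2{p+3}\ge\frac1{\kappa+1}.$$

For $s=3$ the last entry is $\lesssim\eta_0$. Proposition 4.1 now gives the upper bound in all cases.

For the lower bound, let the next state always be $0$. Put $\ell(x)=1+p^{-1}\sum_ix_i$ on the cube and $\ell(x)=1+x_1$ on the ball. Then $\ell\ge0$, $\ell(0)=1$ and $\lambda\{\ell\le\tau\}\lesssim\tau^\kappa$. Let $\hat x$ be the zero of $\ell$ in $\mathcal X$. For small $\tau>0$, the costs

$$c^{(3)}=a_1^2(\ell(x)-\tau),\qquad c^{(4)}=a_1^2(\ell(x)-\tau)+a_1^4\tag{4.7}$$

are bounded below by $-\tau$ and $-\tau^2/4$, respectively. They are negative only where $\ell<\tau$, and that set is visited only at time zero. Their gaps are therefore $\lesssim\tau^{\kappa+1}$ and $\lesssim\tau^{\kappa+2}$.

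In this model, every $c'\in\mathcal C$ is minimized over actions at $a=0$. Put $\phi(t)=(c'-c)(\hat x,te_1)$. For $c=c^{(3)}$ we get $\phi(1)-\phi(0)\ge\tau$, and $\tau=\varepsilon^{1/(\kappa+1)}$ gives the first term.

For $c=c^{(4)}$ and $s\ge3$ we get $\phi''(0)\ge2\tau$. If $\|c'\|_{C^s}\lesssim M$, Lemma A.1 implies

$$\tau\rho^2\lesssim\|\phi\|_\infty+M\rho^s\qquad(0<\rho\le1).$$

Taking $\rho=(\tau/CM)^{1/(s-2)}$ and $\tau=\varepsilon^{1/(\kappa+2)}$ gives the second term. ∎

**Remark 4.1 (Effect of smoothness).** For fixed $M$, the second term dominates exactly when $s>2\kappa+4$. On a ball with $p\ge2$, and below the threshold, the exponent is therefore not monotone in $s$. It rises from $1/(p+1)$ for Lipschitz costs to $2/(p+3)$ for $2\le s\le p+5$, and then decreases towards $2/(p+5)$. The upper bound uses the dynamics only through $\|f_c\|_{C^s}\lesssim1$. It thus holds for every $\gamma$ under smoothing noise, that is, when $\|\mathsf Pu\|_{C^s}\lesssim\|u\|_\infty$.

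Above the threshold we use a scalar unstable system whose actuator works only rarely. The construction also covers $s=1$.

**Proposition 4.3 (Rare actuation).** *Let $s\ge1$ and $\gamma L^s>1$. There are models $\mathcal M_\beta$, $0\le\beta\le1$, and one cost $c$ with $\|c\|_{(s)}\le1$, with the following properties.*

1. *The models satisfy Assumption 2.1 with $L_{\mathsf P}=L$ and, for $s\ge2$, Assumptions 4.1 and 4.2.*
2. *In $\mathcal M_\beta$, $\operatorname{gap}(c)\le\beta/(1-\gamma)^2$.*
3. *If $\beta>0$, every $c'\in\mathcal C$ with $\|c'\|_{(s)}\le M$ satisfies $\|c-c'\|_\infty\gtrsim M^{-h/(s-h)}$, uniformly in $\beta$.*

*Proof.* Let $J=[-\frac1{2L},\frac1{2L}]$. Fix a smooth, odd, nondecreasing, $L$-Lipschitz map $\Phi:\mathbb R\to[-1,1]$ with $\Phi(y)=Ly$ on $J$. With $y=x_1$, take

$$G(x,a,\xi)=\Phi(y+\xi a_1)\,e_1,\qquad\xi\sim\operatorname{Bernoulli}(\beta).$$

Let $c=c(y)\ge0$ be smooth, zero for $y\le1/(2L)$, positive at $1/2$, and of norm at most one. Property 1 is immediate. Any trajectory agrees with the expert's until the first $\xi_t=1$. Hence the gap is at most $\sum_t\gamma^tt\beta$, which proves 2.

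For 3, restrict to the first state and action axes, and write $W=V_{c'}^{\rm E}$ and $U(y)=\gamma\beta W(Ly)$. For $y,z\in J$, apply $f_{c'}\ge0$ at $(y,z-y)$ and at $(z,y-z)$. This gives

$$c'(y,0)-c'(y,z-y)\le U(z)-U(y)\le c'(z,y-z)-c'(z,0).$$

For $s=1$, it follows that $U$ is Lipschitz. For $s\ge2$, it follows that $U'(y)=-\partial_ac'(y,0)$, so $U\in C^s(J)$.

Let $S$ be the Lipschitz constant of $W$ on $LJ=[-\frac12,\frac12]$ if $s=1$, and the maximum of $|W^{(s)}|$ there otherwise. We have shown that $S$ is finite. The Bellman equation $\gamma W(Ly)=W(y)-c'(y,0)$ on $J\subset LJ$ now gives $\gamma L^sS\le S+M$. Therefore

$$S\le\frac M{\gamma L^s-1},$$

a bound that does not involve $\beta$.

On the other hand, $V_c^{\rm E}$ vanishes for $y\le0$, and $V_c^{\rm E}(r)\ge\gamma^nc(1/2)$ at $r=L^{-n}/2$. Compare the finite differences of order $s$ of $V_c^{\rm E}$ and $W$ at the nodes $r,0,-r,\ldots,-(s-1)r$. When these nodes lie in $LJ$, (2.3) gives

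$$\gamma^nc(1/2)\le Sr^s+\frac{2^s\|c-c'\|_\infty}{1-\gamma}.$$

Take the least $n$ with $L^{(s-h)n}\ge CM$, for a sufficiently large $C$. Then the nodes lie in $LJ$, and $Sr^s$ is at most half of the left side. Hence $\|c-c'\|_\infty\gtrsim\gamma^n\asymp M^{-h/(s-h)}$. ∎

**Theorem 4.2 (Above the threshold).** *Let $s\ge2$ and $\gamma L^s>1$. Under Assumptions 2.1, 4.1 and 4.2,*

$$\lim_{\varepsilon\downarrow0}\Omega_s(\varepsilon,M)\asymp M^{-h/(s-h)}.$$

*Proof.* The limit exists by monotonicity. Proposition 4.3 with $\beta=(1-\gamma)^2\varepsilon$ gives the lower bound.

For the upper bound, let $c\in\mathcal C^\varepsilon$ with $\|c\|_{C^s}\le1$. Fix $n$ with $r=L^{-n}\le1/4$, and put $c_n=c-\gamma^n\mathsf P_{\rm E}^nc_{\rm E}$. Its expert value is $\sum_{t<n}\gamma^t\mathsf P_{\rm E}^tc_{\rm E}$, so $f_{c_n}$ is (4.5) with the sum restricted to $t<n$. By (4.6),

$$\|c-c_n\|_\infty\le r^h,\qquad\|c_n\|_{C^s}\lesssim r^{h-s},$$

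$$\|f_c-f_{c_n}\|_{C^k}\lesssim r^{h-k}\quad(k<h),\qquad\|f_{c_n}\|_{C^k}\lesssim r^{h-k}\quad(h<k\le s).\tag{4.8}$$

We claim that $\eta_k(c_n)\lesssim r^{h-k}$ for $k=0,1,2$, once $\varepsilon$ is small enough in terms of $n$.

Suppose first that $k<h$, which includes $k=0$. The series (4.5) converges in $C^k$, and each term is bounded in $C^{k+1}$, uniformly over models and costs. So the functions $D^kf_c$ are equicontinuous over the whole class. Since $\int m_c\,d\lambda\lesssim\varepsilon$, it follows that $\eta_0(c)\to0$ uniformly. Then (4.1) and (4.2) give $\eta_k(c)\to0$ uniformly. The claim follows from the first bound in (4.8).

Suppose next that $h\le k\le2$. If $k=s=2$, then $\eta_2(c_n)\lesssim\|f_{c_n}\|_{C^2}\lesssim r^{h-2}$. Otherwise, (4.1) or (4.2) with $w=r$ gives

$$\eta_k(c_n)\lesssim r^{-k}\eta_0(c_n)+r\|f_{c_n}\|_{C^{k+1}}\lesssim r^{h-k}.$$

This proves the claim.

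Apply Proposition 4.2 to $c_n$ with $K=Cr^{h-s}$. It yields an exact solution of norm $\lesssim r^{h-s}$ at distance $\lesssim r^h$ from $c$. Take the largest $n$ for which this norm bound is at most $M$. ∎

### 4.3 The case of linear dynamics and polynomial costs

We now require the exact solution to lie in the same finite-dimensional space as the approximate one. Let $\mathcal P_d$ denote the polynomials of total degree at most $d\ge2$.

**Theorem 4.3 (Polynomial costs).** *Consider the models satisfying Assumption 2.1 in which $x_{t+1}=Ax_t+Ba_t+\xi_t$ always stays in $\mathcal X$, the noise is i.i.d., and $\pi_{\rm E}$ is affine with values in $[-\frac12,\frac12]^q$. Over these models and all $c\in\mathcal P_d\cap\mathcal C^\varepsilon$ with $\|c\|_\infty\le1$,*

$$\sup\ \operatorname{dist}_\infty(c,\mathcal C\cap\mathcal P_d)\asymp\begin{cases}\varepsilon^{1/2},&d=2,\\\varepsilon^{1/(\kappa+1)},&d=3,\\\varepsilon^{1/(\kappa+2)},&d\ge4.\end{cases}$$

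*If the certificate in (2.2) must also be a polynomial of degree at most $d$, the order is $\varepsilon^{1/2}$ for every $d\ge2$.*

*Proof.* The operators $\mathsf P$ and $\mathsf P_{\rm E}$ do not increase degrees, so $f_c\in\mathcal P_d$. By (2.3) and equivalence of norms, $\|f_c\|_{C^4}\lesssim1$, and Proposition 4.1 applies with $s=4$. Equivalence of norms also improves its gradient bound to $\eta_1\lesssim\|b_c\|_{L^2(\lambda)}\lesssim\varepsilon^{1/2}$. Put

$$c'=c-b_c(x)\cdot v+\tau|v|^2,\qquad\tau=\eta_2+16\eta_0+4\eta_1.$$

Then $c'\in\mathcal P_d$ and $f_{c'}=f_c-b_c\cdot v+\tau|v|^2$. This is nonnegative for $|v|\le1/4$ by the definition of $\eta_2$. For $|v|\ge1/4$ it is nonnegative because $\eta_0+\eta_1|v|\le\tau|v|^2$. The distance is therefore $\lesssim\eta_0+\eta_1+\eta_2$, which proves the upper bound for $d\ge4$.

For $d\le3$, (4.3) gives $-H_c(x,v)\le16m_c(x)$, and this settles $d=3$. For $d=2$, the function $f_c-b_c\cdot v$ is a quadratic form in $v$ that does not depend on $x$. We may then take $\tau=\eta_2\le16\min m_c\lesssim\varepsilon$.

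Now let $u$ be a polynomial certificate, and put $g=c-T_\gamma^*u$. The polynomial $g_{\rm E}+\varepsilon$ is nonnegative and has $\lambda$-integral $\lesssim\varepsilon$, so $\|g_{\rm E}\|_\infty\lesssim\varepsilon$. Since $f_c=f_g=g-T_\gamma^*V_g^{\rm E}$, we obtain $\eta_0\lesssim\varepsilon$. Hence $\eta_2\lesssim\varepsilon^{1/2}$, which gives the last upper bound.

For the lower bounds, use the model and the function $\phi$ from the proof of Theorem 4.1. The costs (4.7) force $\phi(1)-\phi(0)\ge\tau$ and $\phi''(0)\ge2\tau$, respectively. The cost $a_1^2-\tau a_1$ lies in $\mathcal C^{\tau^2/4}$ with certificate $u=0$, and it forces $\phi'(0)=\tau$. In each case $\phi$ has degree at most $d$, so $\|\phi\|_\infty\gtrsim\tau$. ∎

## 5 Sample-based estimation and normalization

One may hope that a relaxation other than $\mathcal C^\varepsilon$ avoids the limiting error. Call a set $\widehat{\mathcal C}$ of costs *$(\delta,M)$-accurate* if the following hold in the supremum norm:

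- every $c\in\mathcal C$ with $\|c\|_{(s)}\le1$ is within $\delta$ of an element of $\widehat{\mathcal C}$;
- every element of $\widehat{\mathcal C}$ is within $\delta$ of some $c'\in\mathcal C$ with $\|c'\|_{(s)}\le M$.

This weakens the Hausdorff criterion of [6] by allowing the norm to grow by the factor $M$.

**Theorem 5.1 (Lower bound for all estimators).** *Let $s\ge1$ and $\gamma L^s>1$. There is $c_0>0$ such that the following holds for all $M\ge M_0$ and $\delta\le c_0M^{-h/(s-h)}$. Consider any estimator that knows $\pi_{\rm E}$ and $\nu_0$, observes any number of expert trajectories, and makes at most $N<\infty$ adaptive calls to a generative model. On one of the models of Proposition 4.3, its output is $(\delta,M)$-accurate with probability at most $2/3$.*

*Proof.* Take $\beta=1/(3N+3)$. The cost $c$ of Proposition 4.3 is inverse feasible in $\mathcal M_0$. If a set were accurate for both $\mathcal M_0$ and $\mathcal M_\beta$, then $c$ would be within $2\delta$ of an exact solution of norm at most $M$ in $\mathcal M_\beta$. For small $c_0$, this contradicts the proposition.

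Expert trajectories have the same law in both models. Couple the two runs using the same trajectories and internal randomness. They coincide unless some call draws $\xi=1$, which has probability at most $N\beta\le1/3$. The two success probabilities therefore sum to at most $4/3$. ∎

**Remark 5.1 (Normalization constraint).** To exclude trivial costs, [1, 3] impose $\int(c-T_\gamma^*u)=1$. This does not remove the lower bounds on $\omega_s$ in Sections 3 and 4.

Add $a_1^2$ to the costs of Propositions 3.1 and 4.3. The gap does not increase and $V_c^{\rm E}$ does not change, so their proofs still apply. In each example, we then have $\int f_c\asymp1$ and $\eta_0(c)\to0$ as $\varepsilon\to0$. Applying (2.1) from each initial state gives $\|V_c^{\rm E}-V_c^\star\|_\infty\le\eta_0(c)/(1-\gamma)$. The certificate of Lemma 2.1 therefore satisfies $\int(c-T_\gamma^*u)\asymp1$. Dividing $(c,u)$ by this integral enforces the constraint, and changes norms, tolerances and distances only by constant factors.

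## A Supplementary material

### A.1 A local interpolation inequality

The following is a standard form of the Landau–Kolmogorov inequality.

**Lemma A.1.** *Let $\phi$ be $C^k$ on a convex set that contains a point $z$ and a ball $B$ of radius $\rho$ at distance $O(\rho)$ from $z$. Then, for $j\le k$,*

$$\rho^j|D^j\phi(z)|\lesssim\Big(\frac1{\operatorname{vol}B}\int_B|\phi|^2\Big)^{1/2}+\rho^k\|D^k\phi\|_\infty.$$

*Proof.* The case $j=k$ is trivial. Rescale to $\rho=1$. On $B$, the Taylor polynomial of degree $k-1$ at $z$ differs from $\phi$ by $O(\|D^k\phi\|_\infty)$. By equivalence of norms on polynomials, its derivatives at $z$ are bounded by a constant times its $L^2(B)$ norm. ∎

For $x\in\mathcal X$ and $\rho\le1$, we use the ball of radius $\rho$ centered at $(1-\rho)x$. In $\mathcal X\times\{|v|\le2\rho\}$, we use the one centered at $((1-\rho)x,0)$.

### A.2 Superlevel sets on the cube and the ball

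**Lemma A.2.** *If $\|\phi\|_{C^2(\mathcal X)}\lesssim1$ and $\tau=\max\phi>0$, then $\lambda\{\phi\ge\tau/2\}\gtrsim\tau^\kappa$.*

*Proof.* Let $x_0$ be a maximizer, and put $t=\tau/C\le1/4$ with $C$ large. On the cube, $\phi\ge\tau/2$ at all points within distance $t$ of $x_0$. These have measure $\gtrsim t^p$.

On the ball, write $x_0=|x_0|e$ with $|e|=1$, and put $x_1=(1-2t)x_0$. Since $(1-t)^2+t\le1$, the cylinder

$$Z=\{x_1+ye+z:\ |y|\le t,\ z\perp e,\ |z|^2\le t\}$$

lies in $\mathcal X$. It is symmetric about $x_1$ and has measure $\asymp t^{(p+1)/2}$. For $x_1+w\in Z$, Taylor's formula gives

$$\phi(x_1+w)+\phi(x_1-w)\ge2\phi(x_1)-O(t)\ge2\tau-O(t)\ge\tau.$$

Hence $\phi\ge\tau/2$ on at least half of $Z$. ∎
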